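# Understanding Region Verification via Exchanges: A Five-Way Classification for Finite Constraint Catalogs

Claude

*Autonomous unpublished manuscript*

## Abstract

A model assigns a *fixed prediction* to an individual who cannot reach the desired outcome by any feasible action. Recent work audits whole regions of the feature space for fixed predictions, but only for linear classifiers, and describes them only with boxes. This work determines when such an audit is possible. We consider features over a fixed finite domain, and models and action sets built from an arbitrary finite catalog of terms and constraints. We assume that doing nothing is feasible, and that separable constraints, linear terms, and equalities between current feature values are always available. For every catalog, we prove that verifying responsiveness is in $\mathsf P$ or is complete for $\mathsf{NP}$, $\mathsf{coNP}$, $\Delta_2^p$, or $\Pi_2^p$, and we give a decidable criterion for each case. The same criterion governs descriptions. Either the fixed predictions always form one halfspace, or some instances with $d$ features need $2^{\Omega(d)}$ confined regions, even if each region may combine a box with $o(d/\log d)$ halfspaces.

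## 1 Introduction

A model that screens applicants can reject some of them whatever they do. Such fixed predictions can be detected one person at a time (Ustun et al., 2019; Kothari et al., 2024), but this says little about people outside the sample.

Lawless et al. (2025) proposed auditing a whole region instead. For linear classifiers, they search for a *confined* box, in which everyone has a fixed prediction, using a mixed-integer program built from Farkas certificates. If there is no such box, the region is certified *responsive*. Their program is exponentially large in general, and they give sufficient conditions for it to be small. They leave two questions open. How can region verification reach richer models, such as tree ensembles? Can regions more expressive than boxes describe fixed predictions with fewer items?

We answer both questions, in the worst case, for every finite *catalog* of constraints and model terms over a finite domain, in the setting of Section 2. The answers depend on one property: whether two individuals can *exchange* their actions on the features where they currently agree. Our main contributions are:

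1. We classify the complexity of verifying responsiveness. Exactly five cases occur, all of them with binary features. Unless the polynomial hierarchy collapses, this determines when one polynomial-size integer program can find a fixed prediction, and when polynomially many can.

2. We classify descriptions of fixed predictions. Under full exchange they form one halfspace, which can be read off from the best actions of linearly many individuals. Otherwise exponentially many regions can be necessary, even with nearly linearly many halfspaces per region.

3. We give an algorithm for catalogs in which pointwise verification is NP-hard but the choices that cause the hardness can be exchanged. Polynomially many solver calls settle these choices for the whole population. A linear program then decides recourse for each individual.

**Related Work.** Existing hardness results for recourse concern a single individual (see Artelt et al., 2026). Finding one individual's best action is a valued constraint satisfaction problem with all unary costs. These problems were classified by Kolmogorov and Živný (2013), following Takhanov (2010). We use their idea of linking pairs of values, a decomposition lemma of Fulla and Živný (2017), and a linear programming theorem of Thapper and Živný (2017). An exchange is a special multimorphism in the sense of Cohen et al. (2006).

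Responsiveness adds a second quantifier. Related classifications cover containment of unweighted constraint formulas (Bova et al., 2013) and unbounded quantifier alternation (Madelaine and Secouard, 2018; Zhuk and Martin, 2022). Grüne et al. (2026) prove second-level completeness for the min-max regret versions of many NP-hard problems. These works do not treat our setting, in which both quantifiers act on the same features and staying put is always allowed. Here an NP-hard inner problem need not give a problem that is complete for the second level.

## 2 Problem Statement

Features take values in a fixed finite set $D$ with $|D|\ge2$. An individual has current features $x\in D^d$. We identify an action with the vector $z\in D^d$ that it produces. A function is *linear* if it has the form $\sum_j w_j(x_j)$, that is, if it is linear in the one-hot encoding. Halfspaces are understood in the same way.

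**Actionability Constraints.** A *constraint* of arity $k$ is a relation $\rho\subseteq D^k\times D^k$ between current and new values such that
$$(x,z)\in\rho\ \Longrightarrow\ (x,x)\in\rho .$$
This says that doing nothing is feasible. The definition covers constraints on the region, on the feature space, and on actions. A *term* is a function $\varphi:D^k\to\mathbb Q$ of the new values, such as a rule or a leaf of a tree. We write both kinds of object as functions $\psi(x,z)$, where a constraint takes the value $0$ if it holds and $-\infty$ otherwise.

**Definition 2.1.** A *catalog* $\Gamma$ is a finite set of constraints and terms. An *instance* is a function $F(x,z)$ on $D^d\times D^d$, given as a sum of:

- members of $\Gamma$, applied to arbitrary tuples of features (repetitions allowed), with positive rational coefficients;
- arbitrary constraints of arity one, such as bounds, immutability, and monotonicity;
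- an arbitrary rational linear function of $z$;
- *ties*, which are region constraints $x_i=x_j$.

Numbers are written in binary. The finite summands form the score of the classifier, and a nonnegative score gives the desired outcome.

**Verification with Regions.** The *region* and the *value function* of an instance are
$$R=\{x:F(x,x)>-\infty\},\qquad V(x)=\max_z F(x,z).$$
Members of $R$ are *individuals*, and $V$ is finite exactly on $R$. A maximizing $z$ is a *best action* of $x$.

**Definition 2.2.** An individual $x$ has a *fixed prediction* if $V(x)<0$. A set is *confined* if all individuals in it have fixed predictions. The problem $\mathsf{Responsive}(\Gamma)$ asks whether $V(x)\ge0$ for all $x\in R$.

Deciding whether $R$ is confined requires only one maximization over $(x,z)$, which is an ordinary valued constraint problem. Responsiveness is the part of the audit that involves alternation. It is equivalent to the absence of a nonempty confined box, since a single point is a box.

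## 3 Verification via Exchanges

**Hard Choices.** A *choice* $(p,\{a,b\})$, with $a\ne b$, is the decision whether a feature with current value $p$ should end at $a$ or at $b$. Write
$$\mathrm{NAND}_{a,b}=\{(a,a),(a,b),(b,a)\}.$$

**Definition 3.1.** The choice $(p,\{a,b\})$ is *hard* if, in some instance, the best actions of some individual project onto $\mathrm{NAND}_{a,b}$ or $\mathrm{NAND}_{b,a}$ on two features with current value $p$. Let $H$ be the set of hard choices.

The catalog has *hard regions* if the maximizers of some linear function over the region of some instance project onto a relation $\mathrm{NAND}_{a,b}$. Otherwise it has *easy regions*.

**Exchanges.** Let $\mathcal P$ be a set of choices. The $\mathcal P$-*exchange* of $(x,z)$ and $(y,z')$ swaps $z_j$ and $z'_j$ at every $j$ with $x_j=y_j$ and $(x_j,\{z_j,z'_j\})\in\mathcal P$. Call the resulting actions $\hat z$ and $\hat z'$.

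**Definition 3.2.** The catalog *admits $\mathcal P$-exchange* if, for every $\psi\in\Gamma$ and all arguments,
$$\psi(x,z)+\psi(y,z')=\psi(x,\hat z)+\psi(y,\hat z'). \tag{1}$$
*Full exchange* is the case where $\mathcal P$ contains all choices. A catalog has

- **type I** if it admits full exchange;
- **type II** if it admits $H$-exchange but not full exchange;
- **type III** if it admits neither.

If $H=\emptyset$, then $H$-exchange holds trivially. If $\Gamma$ admits $\mathcal P$-exchange, then every instance $F$ satisfies (1), because ties and functions of a single pair $(x_j,z_j)$ always do.

**Key Results.**

**Theorem 3.3.** *For every catalog $\Gamma$, the complexity of $\mathsf{Responsive}(\Gamma)$ under polynomial-time many-one reductions is as follows. The case that applies is decidable from $\Gamma$.*

| Catalog | $H=\emptyset$ | $H\neq\emptyset$ |
|---|---|---|
| Type I with easy regions | in $\mathsf P$ | $\mathsf{NP}$-complete |
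| Type I with hard regions, or type II | $\mathsf{coNP}$-complete | $\Delta_2^p$-complete |
| Type III | does not occur | $\Pi_2^p$-complete |

Recall that $\Delta_2^p=\mathsf P^{\mathsf{NP}}$ and that feasibility of a mixed-integer linear program (MILP) is NP-complete. The theorem therefore has the following immediate consequence.

**Corollary 3.4.** *Suppose the polynomial hierarchy does not collapse. The existence of a fixed prediction reduces in polynomial time to the feasibility of one MILP if and only if $H=\emptyset$. It can be decided in polynomial time with an MILP oracle if and only if $\Gamma$ is not of type III.*

**Theorem 3.5.** *Let $\Gamma$ be a catalog.*

1. *If $\Gamma$ has type I, every instance has maps $\pi_j:D\to D$ such that $(\pi_1(x_1),\dots,\pi_d(x_d))$ is a best action of every $x\in R$. These maps are determined by best actions of at most $d|D|$ individuals. The fixed predictions are the intersection of $R$ with one halfspace.*

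2. *If $\Gamma$ has type II or III, then for every $n$ there is an instance with $d=\Theta(n)$ features and $3^n$ fixed predictions with the following property. Every confined set that is the intersection of a box with a Boolean combination of $\ell$ halfspaces contains at most a fraction*
$$(2n+3)^{\ell}\,(\sqrt8/3)^n$$
*of the fixed predictions. This fraction is $2^{-\Omega(d)}$ when $\ell=o(d/\log d)$.*

3. *If $\Gamma$ has type I or II, every instance has a polynomial-size Boolean circuit that decides which individuals have fixed predictions. If $\Gamma$ has type III, this is false unless $\mathsf{NP}\subseteq\mathsf P/\mathrm{poly}$.*

Full proofs are in Appendices A–E. The idea is as follows. If a choice can be exchanged, then all individuals who face it rank its two options in the same way, so the worse option can be deleted for everyone. If exchange fails, we can build a *switch*: two individuals who face the same choice and resolve it differently. Two switches that compete for one feature make the search for a fixed prediction hard. A switch on a hard choice also lets the current features supply the input to an NP-hard problem that the individual must solve.

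## 4 Demonstration

The following catalogs over $D=\{0,1\}$ realize all five cases. Let $\rho_*$ be the constraint "$x_1=x_2=0$ and $z_1+z_2\le1$", which offers at most one of two improvements.

| | Catalog | Type | Complexity |
|---|---|---|---|
| (a) | Region implication $x_1\le x_2$ | I | $\mathsf P$ |
| (b) | One or more of: thermometer encoding ($x_1\le x_2$, $z_1\le z_2$); linkage $z_1-x_1\le z_2-x_2$; positive rule $z_1z_2$ | II | $\mathsf{coNP}$-complete |
| (c) | $\rho_*$ | I | $\mathsf{NP}$-complete |
| (d) | $\rho_*$, and "feature 1 may drop from 1 to 0 only if $x_2=1$" | II | $\Delta_2^p$-complete |
| (e) | At-most-one encoding ($x_1+x_2\le1$, $z_1+z_2\le1$) | III | $\Pi_2^p$-complete |
| (f) | The depth-two tree $-z_1z_2$ | III | $\Pi_2^p$-complete |

In (a) and (b), the relevant sets of maximizers are closed under coordinatewise minimum and maximum, so they never project onto a NAND. Row (a) does not involve $z$, so it admits full exchange. In (b), full exchange fails on $(00,00),(01,11)$ for the thermometer encoding and the rule, and on $(00,11),(01,01)$ for the linkage.

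The constraint $\rho_*$ allows only one current configuration, so it admits full exchange and has easy regions. It makes the choice with current value $0$ hard. In (d) this is the only hard choice, and exchanging it does not affect the second constraint. Full exchange fails there on $(11,01),(10,10)$. In (e) and (f), the choice with current value $0$ is hard, and its exchange fails on $(00,10),(01,01)$.

Row (b) shows that one polynomial-size MILP suffices for binary features with arbitrary networks of linkages and thermometer encodings, even with cycles and positive rules. Row (f) confirms the obstacle that Lawless et al. anticipated for tree ensembles. It appears at depth two, with only separable constraints on actions.

## 5 Concluding Remarks

One local test governs both the cost of certifying a region and the size of a description of its fixed predictions. The results have the following limitations:

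- They concern the worst case over all instances of a catalog. The reductions use ties and overlapping constraints, and the $\Delta_2^p$ lower bound uses large weights. Restrictions on overlap, such as those of Lawless et al., can make the problem easier.
- They require a fixed finite domain and bounded arity.
- They do not classify the problem of finding the *largest* confined box.

---

# Appendix

## A Selected Relations

Lemmas A.1–A.4 adapt known tools for conservative valued constraints (Kolmogorov and Živný, 2013; Fulla and Živný, 2017; Thapper and Živný, 2017). We prove them in the form that we need.

A *family* on a finite set $E$ is a set of functions $E^n\to\mathbb Q\cup\{-\infty\}$, of all arities, with two properties. It contains all unary functions and the equality constraint. It is closed under positive scaling, under sums with shared or repeated variables, and under maximizing out variables.

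A family *selects* a relation if that relation is the set of maximizers of a member with finite maximum. We can normalize this member to equal $0$ on the relation and at most $-1$ elsewhere. Projections and nonempty conjunctions of selected relations are selected. So is the set of maximizers of a linear function over a selected relation, as one sees by adding a large multiple of the selecting function.

A *pair* consists of two distinct elements of $E$. Write $(a,b)\sim(c,e)$ if $\{(a,c),(b,e)\}$ is selected. This is an equivalence relation, and it is unchanged when both pairs are reversed. Unordered pairs are *linked* if they are related in some ordering.

The pair $\{a,b\}$ is *hard* if $\mathrm{NAND}_{a,b}$ or $\mathrm{NAND}_{b,a}$ is selected. Composing with links shows that a pair linked to a hard pair is hard. Maximizing the number of $b$'s over $\mathrm{NAND}_{a,b}$ shows that a hard pair satisfies $(a,b)\sim(b,a)$.

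**Lemma A.1.** *Suppose a binary member satisfies $G(a,c)+G(b,e)>G(a,e)+G(b,c)$. Then $(a,b)\sim(c,e)$. If moreover all four values are finite and $(c,e)=(b,a)$, then $\{a,b\}$ is hard.*

*Proof.* Restrict $G$ to $\{a,b\}\times\{c,e\}$, and add unary functions so that $G(a,c)=G(b,e)=0$. Further unary functions can add any rational $t$ to $G(a,e)$ and $-t$ to $G(b,c)$. For the first claim, make both values negative. For the second, make the first value zero, so that the other is negative. ∎

The next lemma is a form of Lemma 12 of Fulla and Živný (2017).

**Lemma A.2 (Splitting).** *Let $\mathcal P$ be a set of pairs that is closed under linking. Given $s,t\in E^n$, obtain $\hat s,\hat t$ by swapping $s_j$ and $t_j$ whenever $\{s_j,t_j\}\in\mathcal P$. Then every member satisfies $G(s)+G(t)=G(\hat s)+G(\hat t)$.*

*Proof.* We use induction on the number of coordinates where $s$ and $t$ differ. Swapping is an involution, so we may assume that $G(s)$ and $G(t)$ are finite. Restrict $G$ to $\prod_j\{s_j,t_j\}$. Write its points as $(u,v)$, where $u$ lists the swapped coordinates and $v$ lists the other differing coordinates. Label the values so that $s=(\mathbf0,\mathbf0)$ and $t=(\mathbf1,\mathbf1)$. We may assume that both blocks are nonempty.

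Suppose that $G(u,v)$ is finite for some $u\notin\{\mathbf0,\mathbf1\}$. Applying the induction hypothesis to this point with $s$, and then with $t$, shows that $G(u,\mathbf0)$ and $G(u,\mathbf1)$ are finite. It also gives
$$G(\mathbf0,\mathbf0)+G(u,\mathbf1)=G(u,\mathbf0)+G(\mathbf0,\mathbf1),$$
$$G(u,\mathbf0)+G(\mathbf1,\mathbf1)=G(\mathbf1,\mathbf0)+G(u,\mathbf1).$$
Adding these equations proves the claim. The same argument applies if some point of finite value has $v\notin\{\mathbf0,\mathbf1\}$.

Otherwise only $s,t,\hat s,\hat t$ can have finite values. Maximize out all variables except one from each block. If the claim failed, Lemma A.1 would link a pair in $\mathcal P$ to a pair outside $\mathcal P$. ∎

**Lemma A.3.** *Let a family be generated by finitely many functions, each of which is either $\{0,-\infty\}$-valued or finite exactly on a product set. Suppose it has no hard pair. Then the maximum of any positive combination of generators, unary functions, and equalities is the value of a polynomial-size linear program. A lexicographically first maximizer can be found in polynomial time.*

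*Proof.* We use two published results.

- Suppose a set of relations on a finite domain contains equality, is closed under conjunction and projection, and consists of relations determined by their binary projections. Then it is preserved by a majority operation (Baker and Pixley, 1975; Jeavons et al., 1998).
- Suppose a majority operation preserves the feasible set of each function in a finite valued language, and the set of optimal solutions of each instance. Then the Sherali–Adams $(2,3)$ relaxation is exact for that language (Thapper and Živný, 2017, Lemma 2.9 and Theorem 3.3).

The nonempty feasible sets of the generators are selected. It therefore suffices to show that every selected relation is determined by its binary projections. We then apply the second result to the finitely many summands of the given function, and find a maximizer by fixing variables one at a time.

Take a counterexample $\rho$ of least arity, which is at least three. Take $t\notin\rho$ whose binary projections all lie in those of $\rho$. By minimality, for each $i$ some tuple of $\rho$ differs from $t$ only at $i$. Label the value $t_i$ by $0$ and the differing value by $1$.

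Fix all coordinates after the third to their values in $t$. Restrict the first three to their two labeled values, and minimize the number of ones. This selects $\{100,010,001\}$. Fixing one coordinate at a time to $0$ gives
$$(0,1)_1\sim(1,0)_3\sim(0,1)_2,$$
where subscripts denote coordinates. The projection onto the first two coordinates is $\{00,01,10\}$. Composing it with this link shows that the first pair is hard, a contradiction. ∎

**Lemma A.4.** *Let $N$ be a normalized function selecting $\mathrm{NAND}_{a,b}$, and read $a,b$ as $0,1$. Given a Boolean circuit $C$, one can construct in polynomial time a sum $G_C$ of copies of $N$ and finite unary functions with two properties. Every value of $G_C$ is $0$ or at most $-1$. Its zeros project exactly onto the satisfying assignments of $C$.*

*Proof.* Let $[u]$ be $1$ if $u=b$ and $0$ otherwise. The function
$$[u]+[v]+[w]-1+3\big(N(u,v)+N(u,w)+N(v,w)\big)$$
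is $0$ on the one-in-three relation and at most $-1$ elsewhere. Every Boolean relation, and in particular every gate, is a projection of a conjunction of one-in-three relations (Schaefer, 1978). ∎

**Three Families.** We associate three families with $\Gamma$.

- $\mathcal F_{\rm ind}$, on $D\times D$, is generated by the *slices* of the members of $\Gamma$. The slice of $\psi$ at $r$ equals $\psi(x,z)$ if $x=r$ and $-\infty$ otherwise.
- $\mathcal F_{\rm reg}$, on $D$, is generated by the functions $x\mapsto\psi(x,x)$ for the constraints $\psi\in\Gamma$. It has a hard pair exactly when $\Gamma$ has hard regions.
- $\mathcal F_{\rm aud}$, on $D$, represents the auditor. Take any instance, form the function equal to $-V$ on $R$ and $-\infty$ elsewhere, and maximize out any variables.

The last set is a family. Unary functions come from immutable features, and sums come from disjoint instances joined by ties. Making all features immutable shows that $\mathcal F_{\rm reg}\subseteq\mathcal F_{\rm aud}$.

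**Lemma A.5.** *The hard pairs of $\mathcal F_{\rm ind}$ are exactly the pairs $\{(p,a),(p,b)\}$ with $(p,\{a,b\})\in H$.*

*Proof.* For a fixed individual $x$, the function $F(x,\cdot)$ with its current values fixed belongs to $\mathcal F_{\rm ind}$. This gives one inclusion.

Conversely, consider a combination of slices, unary functions, and equalities whose maximizers project onto a NAND. Remove the equalities by identifying variables. A variable that occurs in no slice is independent of the others. NAND is not a product, so its two variables occur in slices, and we may discard all variables that do not.

The slices fix the current value of each remaining variable. Evaluate the unary functions at these current values, and replace their infinite values by sufficiently negative numbers. Replace each slice by its catalog member. In the resulting instance, the fixed current values form an individual whose best actions are the original maximizers. ∎

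## B Catalogs That Admit an Exchange

**Lemma B.1.** *If $\Gamma$ has type I, every instance has a coordinatewise map $\pi$ such that $\pi(x)$ is the lexicographically first best action of each $x\in R$. The score is linear, and hence $V$ is linear on $R$.*

*Proof.* Let $z,z'$ be the lexicographically first best actions of $x,y\in R$. By (1), both exchanged actions are also best. Suppose that $z$ and $z'$ differ at a feature where $x$ and $y$ agree, and consider the first such feature. The action with the larger value there becomes lexicographically smaller under the exchange, a contradiction. Hence $z_j$ depends only on $x_j$.

Now apply (1) to a term $\varphi$, with $x$ and $y$ agreeing only at $j$. It says that the effect of changing $z_j$ does not depend on the other coordinates. So every term is linear. Finally, $V(x)$ is the score of $\pi(x)$. ∎

**Lemma B.2 (Pruning).** *Let $\Gamma$ have type I or II. In polynomial time with an NP oracle, one can compute lists $L_j(p)\subseteq D$ from which $V(x)$ can be evaluated in polynomial time for every $x\in R$. If $H=\emptyset$, no oracle is needed.*

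*Proof.* Let $\mathcal P$ contain all choices in type I, and let $\mathcal P=H$ in type II. Given lists $L$, let $F_L$ be $F$ with the added requirements $z_j\in L_j(x_j)$. These requirements may exclude doing nothing, but $F_L$ still satisfies (1). We start with $L_j(p)=D$ and maintain
$$\max_zF_L(x,z)=V(x)\quad\text{for all }x\in R. \tag{2}$$

Suppose that $a,b\in L_j(p)$ and $(p,\{a,b\})\in\mathcal P$. Put $M(x,q)=\max\{F_L(x,z):z_j=q\}$. Whenever $x_j=y_j=p$, exchanging maximizers gives
$$M(x,a)+M(y,b)\le M(x,b)+M(y,a). \tag{3}$$

Use the oracle to find an $x$ with $x_j=p$ for which $M(x,a)$ or $M(x,b)$ is finite. If there is none, delete either value from $L_j(p)$. Otherwise compute both numbers by binary search, and name the values so that $M(x,a)\ge M(x,b)$. Then $M(x,a)$ is finite, and (3) gives $M(y,b)\le M(y,a)$ for *every* $y$ with $y_j=p$. Deleting $b$ therefore preserves (2).

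After at most $d|D|^2$ deletions, no list $L_j(p)$ contains both options of a hard choice at $p$. Consider the subfamily of $\mathcal F_{\rm ind}$ generated by slices restricted to lists with this property. Suppose it selected a NAND. As in Lemma A.5, the two variables would occur in restricted slices, so a list would contain both options of a hard choice. Hence this subfamily has no hard pair, and Lemma A.3 evaluates (2).

If $H=\emptyset$, the full lists already have the required property. ∎

## C Catalogs That Violate an Exchange

**Lemma C.1 (Doubling).** *Let $x,y$ be individuals of an instance that agree on a set $U$ of features. Suppose that no best action of $x$ agrees on $U$ with a best action of $y$. Add two copies of the instance that share exactly the features in $U$. The new value function $V_2$ is finite at the four combinations of $x$ and $y$, and*
$$V_2(x,x)+V_2(y,y)>V_2(x,y)+V_2(y,x). \tag{4}$$
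*If $\mathcal F_{\rm aud}$ selects $\{x,y\}$, then every pair $\{x_i,y_i\}$ with $x_i\ne y_i$ is hard in $\mathcal F_{\rm aud}$.*

*Proof.* Doing nothing is feasible, so the four values are finite. We have $V_2(x,x)=2V(x)$ and $V_2(y,y)=2V(y)$. In a mixed combination the two copies cannot both use best actions, so its value is less than $V(x)+V(y)$. This proves (4).

For the last claim, add to $-V_2$ a large multiple of the selecting function on each copy. Maximize out all variables except the two copies of $i$, and apply Lemma A.1. ∎

The next lemma is the main step of the classification.

**Lemma C.2 (Switch).** *Let $\mathcal P$ be $H$ or the set of all choices, and suppose that $\Gamma$ does not admit $\mathcal P$-exchange. Then there are an instance $J$, individuals $x,y$, a feature $v$, and a choice $(p,\{a,b\})\in\mathcal P$ such that:*

1. *feature $v$ has current value $p$ throughout the region;*
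2. *every best action of $x$ has $z_v=a$, and every best action of $y$ has $z_v=b$;*
3. *$\mathcal F_{\rm aud}$ selects $\{x,y\}$.*

*If $\mathcal P$ contains all choices, then $x$ and $y$ are the only individuals of $J$.*

*Proof.* First, (1) always holds when $x=y$. This is trivial for full exchange. For $H$ it follows from Lemma A.2, applied to a slice and the set of hard pairs, together with Lemma A.5.

Choose a violation $\psi,(x,z),(y,z')$ of (1) for which $T=\{j:x_j\ne y_j\}$ is as small as possible. Then $T\ne\emptyset$. Exchange is an involution, so we may assume that $\psi(x,z)$ and $\psi(y,z')$ are finite. Let $U$ be the complement of $T$, let $S\subseteq U$ be the set of swapped coordinates, and put
$$Q=\prod_{j\in U}\{z_j,z'_j\}.$$

A *context* is a pair $\gamma=(r,c)$ with $r\in\prod_j\{x_j,y_j\}$ and $c\in D^T$. It defines a function $f_\gamma(q)=\psi(r,(q,c))$ on $Q$. Call $\gamma$ *live* if $f_\gamma$ is finite somewhere. Since (1) holds for two copies of $r$, every live context has a decomposition
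$$f_\gamma(q)=g_\gamma(q_S)+h_\gamma(q_{U\setminus S}).$$
To obtain it, exchange $q$ with one fixed point of finite value. The function $g_\gamma$ is determined up to an additive constant.

For live contexts, write $\gamma\equiv\delta$ if $g_\gamma=g_\delta+\text{constant}$. Equivalently, $f_\gamma(q)+f_\delta(q')$ is unchanged by swapping $q_S$ and $q'_S$, for all $q,q'\in Q$. The contexts $\alpha=(x,z_T)$ and $\beta=(y,z'_T)$ are live, and the violation shows that $\alpha\not\equiv\beta$.

*Step 1: every live context has $r\in\{x,y\}$.* Suppose that $r\notin\{x,y\}$ and that $\psi(r,e)$ is finite with $e_U\in Q$. By the minimality of $T$, (1) holds between $r$ and $x$, and between $r$ and $y$. Exchange $(r,e)$ with $(x,z)$, and then exchange the resulting action of $r$ with $(y,z')$. The value for $r$ stays finite, and its action on $U$ stays in $Q$. We obtain a live context $\gamma=(r,c)$.

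Let $j\in T$. If $r_j=x_j$, the first exchange ensures that $c_j$ and $z_j$ are equal or form a choice outside $\mathcal P$. The second exchange does not touch $j$. If $r_j=y_j$, the second exchange ensures the same for $c_j$ and $z'_j$.

Consequently, for all $q,q'\in Q$, the exchange of $(r,(q,c))$ with $(x,(q',z_T))$ swaps only $q_S$ and $q'_S$. Thus $\gamma\equiv\alpha$. In the same way $\gamma\equiv\beta$, a contradiction.

*Step 2: one context can be made minimal.* A classifier sees only new values, so its weights may be unable to force the moves of $x$ and $y$ at the same time. We arrange that only one of them needs forcing.

Call a live context $(r,c)$ *minimal* if no other live context $(r,c')$ has $c'\in\prod_{j\in T}\{r_j,c_j\}$. Choose live contexts $\alpha_0$ over $x$ and $\beta_0$ over $y$ that move as few features of $T$ as possible. Both are minimal. Since $\alpha\not\equiv\beta$, one of the relations
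$$\alpha\equiv\beta_0,\qquad \beta_0\equiv\alpha_0,\qquad \alpha_0\equiv\beta$$
fails. After interchanging $x$ and $y$ if necessary, we have inequivalent live contexts $\gamma=(x,c)$ and $\delta=(y,c')$ with $\delta$ minimal.

*Step 3: weights separate the two contexts.* Identify $\prod_{j\in S}\{z_j,z'_j\}$ with $\{0,1\}^S$, and put
$$m_\gamma(w)=\max_s\big(g_\gamma(s)+w\cdot s\big).$$
This function is continuous and piecewise linear. Outside finitely many hyperplanes, its gradient is the unique maximizer. Sufficiently large weights force any given vertex of the cube, so $g_\gamma(s)=\inf_w(m_\gamma(w)-w\cdot s)$.

If the maximizers for $\gamma$ and $\delta$ agreed for all generic $w$, then $m_\gamma-m_\delta$ would be constant, and hence $\gamma\equiv\delta$. So some rational $w$ gives unique and different maximizers. Let $v\in S$ be a coordinate where they differ.

*Step 4: the instance.* Let $J$ apply $\psi$ once, to distinct features, with the following additions.

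- For $j\in U$, fix the current value at $x_j$ and allow every move. Subtract $K_1$ from the score if the new value lies outside $\{z_j,z'_j\}$. Add the weights $w$ on $S$.
- For $j\in T$, allow the current values $x_j$ and $y_j$. The value $x_j$ may stay or move to $c_j$, and the value $y_j$ may stay or move to $c'_j$. Add $K_2$ to the score if the new value is $c_j$.

Take $K_2$ large compared with $w$ and the finite values of $\psi$, and take $K_1$ large compared with $K_2$. The best actions of both $x$ and $y$ then lie in $Q$ on $U$. The rewards force $x$ to use the context $\gamma$. The context used by $y$ is live, so by minimality it is $\delta$. Step 3 now gives claims 1 and 2.

Suppose that $\mathcal P$ contains all choices and that $J$ has a third individual $r$. By the minimality of $T$, we may exchange $(r,r)$ with $(x,z)$. This produces a live context over $r$, contrary to Step 1. The last sentence of the lemma follows.

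*Step 5: the auditor can select $\{x,y\}$.* Define another instance $J'$ with the same allowed current values. Keep $\psi$ if it is a constraint, and impose no other restriction on moves. Its score is minus the number of $j\in U$ whose new value lies outside $\{z_j,z'_j\}$. By Step 1, its value function $V'$ is zero at $x$ and $y$, and negative at all other individuals.

From now on, links refer to $\mathcal F_{\rm aud}$. Fix $j\in T$. Apply Lemma A.2 to the member $-V'$, the points $x,y$, and the set of pairs linked to $\{x_j,y_j\}$. The two swapped points are individuals whose values sum to zero, so both belong to $\{x,y\}$. Coordinate $j$ was swapped, so all of $T$ was swapped. Hence every pair $\{x_i,y_i\}$ with $i\in T$ is linked to $\{x_j,y_j\}$.

If $(x_i,y_i)\sim(x_j,y_j)$ for all $i\in T$, these links and the fixed values on $U$ select $\{x,y\}$.

Otherwise $(x_j,y_j)\not\sim(y_j,x_j)$. Then $T$ splits into two nonempty blocks, according to whether $(x_i,y_i)$ is related to $(x_j,y_j)$ or to $(y_j,x_j)$. The region of $J'$ is selected, since $\mathcal F_{\rm reg}\subseteq\mathcal F_{\rm aud}$. Intersect it with the links inside each block. This selects at most four points, among them $x$ and $y$, each of which copies $x$ or $y$ on each block.

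Suppose that there is a third point $r$. Fixing the block on which $r$ agrees with $x$ selects $\{x,r\}$. In $J'$, the best actions of $x$ lie in $Q$ on $U$, and those of $r$ do not. By Lemma C.1, some pair $\{x_i,y_i\}$ with $i\in T$ is hard. Then $\{x_j,y_j\}$ is hard too, so $(x_j,y_j)\sim(y_j,x_j)$, a contradiction. Hence the selected set is $\{x,y\}$. ∎

Lemmas C.1 and C.2, with $U=\{v\}$, and the inclusion $\mathcal F_{\rm reg}\subseteq\mathcal F_{\rm aud}$ give the following.

**Corollary C.3.** *If $\Gamma$ is not of type I, or has hard regions, then $\mathcal F_{\rm aud}$ has a hard pair.*

## D Proof of Theorem 3.3

**Upper Bounds.** The problem is in $\Pi_2^p$ by definition. In types I and II, run Lemma B.2 and then ask the NP oracle whether some individual has $V(x)<0$. This gives membership in $\Delta_2^p$. If $H=\emptyset$, no preprocessing is needed, which gives membership in $\mathsf{coNP}$.

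Now let $\Gamma$ have type I and easy regions. By Lemma A.3, we can optimize linear functions over $R$ in polynomial time, with any chosen features fixed.

For membership in $\mathsf{NP}$, guess the map $\pi$ of Lemma B.1. For each constraint in the instance, list the tuples $t$ for which $(t,\pi(t))$ violates it, and check that none extends to a point of $R$. Then check that the score of $\pi(x)$, which is linear in $x$, has nonnegative minimum over $R$. Some guess passes if and only if the region is responsive.

If also $H=\emptyset$, we can compute $\pi$. For each $(j,p)$, find an individual with $x_j=p$, if there is one. Compute its lexicographically first best action by Lemmas A.3 and A.5. This gives membership in $\mathsf P$.

**Simulating Circuits.** We use Lemma A.4 in two ways. If $H\ne\emptyset$, fix all current values in an instance that witnesses a hard choice, and join copies by sharing features. This realizes $G_C$ as the best score of an instance with one individual, as a function of the designated new values. If $\mathcal F_{\rm aud}$ has a hard pair, join copies of a witnessing instance by ties. This realizes $G_C$ as $-V$, maximized over auxiliary current values. Both constructions take polynomial time.

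**NP-Hardness.** Let $H\ne\emptyset$. The single individual in the first construction has recourse if and only if $C$ is satisfiable.

**coNP-Hardness.** Let $\mathcal F_{\rm aud}$ have a hard pair. Subtract $1/2$ from the score in the second construction. A fixed prediction exists if and only if $C$ is satisfiable. By Corollary C.3, this applies to the second row of the table.

**$\Delta_2^p$-Hardness.** Suppose that both constructions are available. Read an assignment $s\in\{0,1\}^n$ as a binary number $\nu(s)$. It is $\Delta_2^p$-complete to decide whether the largest number $m$ satisfying a circuit $C$ is odd (Krentel, 1988). We may assume that $C$ is satisfiable, by also accepting the zero assignment.

Apply the first construction to $\nu+2^nG_{C\wedge\text{odd}}$. The value $V_1$ of its individual is the largest odd satisfying number, and it is negative if there is none. Apply the second construction to $\nu+2^nG_C$. Its minimum value over the region is $-m$. The disjoint sum of the two instances has minimum value $V_1-m$, which is nonnegative if and only if $m$ is odd.

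**$\Pi_2^p$-Hardness.** Let $\Gamma$ have type III. We reduce from deciding whether $\forall s\in\{0,1\}^n\ \exists t\ C(s,t)$ holds (Stockmeyer, 1976).

Take the switch $J$ from Lemma C.2 with $\mathcal P=H$. Add an immutable feature tied to a coordinate where $x$ and $y$ differ, and weight it so that $V(x)=V(y)=0$. Since $\mathcal F_{\rm aud}$ selects $\{x,y\}$, there is also a *selector* instance with a value function $W\ge0$ whose zeros project exactly onto $\{x,y\}$. Scale it so that its nonzero values are at least $1$.

Form the sum of the following instances:

- $n$ copies of $J$, with distinguished features $v_1,\dots,v_n$;
- $n$ selectors on new features, each multiplied by $K$ and tied to one copy of $J$;
- the one-individual instance for $G_C$, built on the hard choice of the switch, in which the input $s_i$ is the new value of $v_i$.

Doing nothing bounds the combined value of the first and third parts below by $-O(n+|C|)$. Choose $K$ larger than the absolute value of this bound. Then every individual with a nonzero selector has recourse.

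For each remaining individual, every switch is in state $x$ or $y$. Its best actions therefore prescribe a bit $s_i$ at $v_i$, and every vector $s$ occurs in this way. Each switch contributes at most $0$, and so does $G_C$. The total reaches $0$ exactly when every switch uses a best action and $C(s,t)$ holds for some $t$. Thus the region is responsive if and only if the formula is true.

**Decidability.** Once $H$ is known, (1) is a finite check. It remains to compute the hard pairs of the finitely generated families $\mathcal F_{\rm ind}$ and $\mathcal F_{\rm reg}$.

Suppose that the maximizers of a combination of generators, unary functions, and equalities project onto a NAND. Choose three maximizers that realize its three tuples, and identify the variables that agree in all three. At most $|E|^3$ variables remain, where $E$ is the domain of the family. The three maximizers survive and no new ones appear, so the projection is unchanged.

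On this many variables, there are finitely many possibilities for the summands present, the unary values equal to $-\infty$, and the set of maximizers. For each possibility, suitable coefficients exist if and only if a finite system of linear equations and strict inequalities is feasible. This is decidable. ∎

## E Proof of Theorem 3.5

**Part 1.** This follows from Lemma B.1. To find $\pi$, take one individual for each pair $(j,p)$ that occurs in $R$, and compute its lexicographically first best action.

**Part 2.** Apply Lemma C.2 with all choices, and double the switch along $v$. The resulting instance has exactly four individuals, indexed by two bits $s,t$. By (4), its value function is $\lambda st$ plus an affine function, with $\lambda>0$. Cancel the affine part with immutable tied features, and divide by $\lambda$. Take $n$ disjoint copies and subtract $1/2$.

The individuals are now indexed by $(s,t)\in\{0,1\}^n\times\{0,1\}^n$. Each feature depends on at most one bit, and
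$$V(s,t)=\sum_i s_it_i-\tfrac12 .$$
The fixed predictions are the $3^n$ pairs with disjoint supports.

We use a standard decomposition from communication complexity (see Avraham and Yehudayoff, 2024). Call a set *blocky* if it is a union of rectangles $X_i\times Y_i$, where the $X_i$ are pairwise disjoint and the $Y_i$ are pairwise disjoint. Intersections of blocky sets are blocky. The individuals in a box form one rectangle.

A halfspace has the form $A(s)\ge B(t)$. Replace the values of $A$ and $B$ by their ranks in a common ordering, written with $n+1$ bits. Classify $(s,t)$ by the first bit where the two ranks differ and by which rank is larger, with one more class for equal ranks. This gives $2n+3$ classes, and membership in the halfspace is constant on each. Each class is blocky, with one rectangle for each common prefix. Hence every set in the statement is a union of at most $(2n+3)^\ell$ blocky sets.

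In a confined rectangle $X\times Y$, no coordinate is used by both a member of $X$ and a member of $Y$. So $|X||Y|\le2^n$. By the Cauchy–Schwarz inequality, a confined blocky set has size
$$\sum_i|X_i||Y_i|\le2^{n/2}\sum_i\sqrt{|X_i||Y_i|}\le2^{n/2}\,2^n=(\sqrt8)^n .$$
Multiplying by $(2n+3)^\ell$ and dividing by $3^n$ gives the bound.

**Part 3.** In types I and II, fix the instance and the lists from Lemma B.2. The polynomial-time evaluation of $V$ then gives a polynomial-size circuit.

For type III, we follow the knowledge compilation argument of Selman and Kautz (1996). Apply the $\Pi_2^p$ construction to the circuit $C_n(s,t)$ that checks whether $t$ satisfies the formula encoded by the $n$-bit string $s$. This gives one polynomial-size instance for each $n$.

For each $s$, form an individual $x(s)$ by putting switch $i$ in the state that prescribes $s_i$, and putting its selector at a corresponding zero. Each feature of $x(s)$ depends on at most one bit of $s$. This individual has a fixed prediction if and only if the encoded formula is unsatisfiable. Polynomial-size circuits for fixed predictions would therefore give polynomial-size circuits for SAT. ∎
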